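# From stability constant to speedup: sharp rates for decentralized Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Adam keeps its moment estimates local and gossips only the models. Its existing convergence bound does not improve with the number of workers $N$, and it grows polynomially as the stability constant $\epsilon$ decreases. We determine how $\epsilon$, $N$ and the spectral gap $p$ affect the rate.

For the unmodified algorithm on time-varying networks, we prove a bound on the squared gradient norm after $T$ iterations. Up to logarithms, it passes from $1/\sqrt{pT}$ to $1/\sqrt{NT}$ through two intermediate regimes as $\epsilon$ grows. Lower bounds that hold for every step size and every $\beta_2$ show that all four regimes occur. In particular, worst-case linear speedup requires $\epsilon$ of order $N^{3/2}/(p\sqrt T)$, even though all workers sample the same data. If the stochastic gradients have second moments bounded away from zero, linear speedup holds without tuning $\epsilon$.

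## 1 Introduction

Gossip is an alternative to All-Reduce when communication limits the speed of training. Wang, Zhang, Wu and Johansson [1] made it practical for transformers with a decentralized Adam algorithm, DAdam, whose communication overlaps with computation. Their main theorem [1, Theorem 4.1] recovers the single-machine bound of Défossez et al. [2], plus a network term.

That theorem leaves three issues open. (1) It does not involve $N$, so it shows no statistical benefit from more workers. (2) Its network term is inversely proportional to the stability constant, which is commonly set to $10^{-8}$. (3) It does not tell us whether these features belong to the algorithm or to the proof.

We address these issues with the following contributions.

1. **An upper bound for all small and moderate $\epsilon$** (Theorem 3.1). It covers DAdam with both bias corrections and time-varying mixing. It is never worse in order than the bound of [1], grows only logarithmically as $\epsilon\to0$, and gives linear speedup for an $\epsilon$ that vanishes with $T$.
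2. **Lower bounds for every tuning of $\alpha$ and $\beta_2$** (Theorem 4.1). For very small $\epsilon$, no network gives a speedup, and the spectral gap can enter the leading term. On worst-case networks, the bounds match up to constants in an explicit parameter range. For fixed problem constants, they match up to a logarithm.
3. **Linear speedup without tuning $\epsilon$** (Theorem 3.1(ii)). A lower bound on the second moment of the stochastic gradients can take the place of $\epsilon$.

### 1.1 Related work

**Decentralized adaptive methods.** Nazari et al. [3] introduced an early decentralized Adam. Chen et al. [4] showed that it can fail when the local objectives differ, and obtained linear speedup by also gossiping second moments.

Liu et al. give $O(1/\sqrt{NT})$ bounds for a compressed AMSGrad [5] and for a framework that includes Adam with a delayed second moment [6]. In our notation, both require $\alpha\lesssim\epsilon^2/(LR)$ and have constants polynomial in $1/\epsilon$. Their transient times are at least of order $N^3/p^4$ and $N^3/p^8$, respectively. They also address compression and unequal objectives, which we do not. For constant $\epsilon$, our transient time is $N^3/p^2$ up to logarithms. To our knowledge, earlier work gives no lower bounds in terms of $\epsilon$, $N$ and $p$.

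**Upper-bound techniques.** We use the predictable denominator of Ward et al. [7], the logarithmic sum estimate of [2], and a version of the usual auxiliary sequence for momentum (see [4]). Treating drift and noise separately in the consensus error is standard for decentralized SGD [8].

**Lower-bound techniques.** Hard functions with prescribed gradients along a trajectory appear in [9, 10]. Skewed noise is known to mislead sign methods [11]. Transport by state-dependent diffusion comes from statistical physics [12]. Our ridge example uses the reweighting effect behind the counterexample in [4], but produces it with a single shared objective.

## 2 Three obstacles to speedup

We minimize $F(x)=\mathbb E_{\xi\sim\mathcal D}[\ell(x;\xi)]$ over $\mathbb R^D$. As in [1], the $N$ workers draw independent samples from the same distribution.

Speedup requires a large step size $\alpha$. With a large step, some coordinates may steadily *increase* an $L$-smooth objective. Another coordinate can then keep descending with a large gradient without exhausting the initial optimality gap. We describe three such mechanisms informally here and prove them in Appendix B.

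### 2.1 Overshooting

If a gradient is constant and larger than $\epsilon$, Adam takes a step of order $\alpha$, however small that gradient is. The objective can rise by order $L\alpha^2$ between consecutive query points. All workers take the same step, so averaging does not help.

### 2.2 State-dependent noise

Noise spreads the workers over a distance of order $\alpha/\sqrt p$, and they accumulate where the noise is weak. If the slope in those places opposes the overall slope, their average moves uphill. For $\epsilon\gtrsim L\alpha/p$, the increase per iteration can be of order $L^2\alpha^3/(p\epsilon)$.

### 2.3 Coordinatewise voting

For $\epsilon\lesssim L\alpha/p$, workers at distance $\alpha/p$ from each other effectively vote with the signs of their gradients. The vectors $(5,-1,-1)$, $(-1,5,-1)$ and $(-1,-1,5)$ have a positive mean but a negative majority in every coordinate. The increase per iteration can be of order $L\alpha^2/p$.

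## 3 Decentralized Adam and convergence

We study the algorithm of [1]. Operations on vectors are coordinatewise.

> **Algorithm 1 (DAdam, worker $i$).** Set $m_i^0=v_i^0=0$ and $x_i^0=x^0$. For $t=1,\dots,T$:
>
> 1. $g_i^t=\nabla\ell(x_i^{t-1};\xi_i^t)$.
> 2. $m_i^t=\beta_1m_i^{t-1}+(1-\beta_1)g_i^t$ and $\hat m_i^t=m_i^t/(1-\beta_1^t)$.
> 3. $v_i^t=\beta_2v_i^{t-1}+(1-\beta_2)(g_i^t)^2$ and $\hat v_i^t=v_i^t/(1-\beta_2^t)$.
> 4. $u_i^t=\hat m_i^t/(\sqrt{\hat v_i^t}+\epsilon)$ and $x_i^t=\sum_jW_{ij}^tx_j^{t-1}-\alpha u_i^t$.

**Assumption 1.** $\nabla F$ is $L$-Lipschitz, and $F(x^0)-\inf F\le\Delta$ with $\Delta>0$.

**Assumption 2.** For every $x$, $\mathbb E\nabla\ell(x;\xi)=\nabla F(x)$ and $\|\nabla\ell(x;\xi)\|_\infty\le R$ almost surely.

**Assumption 3.** The matrices $W^t$ are deterministic, nonnegative and doubly stochastic. With $J=\mathbf 1\mathbf 1^\top/N$, there is $\lambda=1-p\in[0,1)$ such that
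$$\|W^t\cdots W^{s+1}-J\|_2\le2\lambda^{t-s}\qquad(t>s\ge0).$$

Assumption 3 includes the static matrices of [1]. It also holds with $\lambda=2^{-1/B}$ if every $B$ consecutive rounds halve the disagreement.

A bar on a worker variable denotes its average over workers. Define
$$\mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x^t)\|^2,\qquad a=L\alpha,\qquad w=1-\beta_2,$$
$$\Lambda=\ln\Big(1+\frac{TR^2}{\epsilon^2}\Big),\qquad \nu=1+\frac{\Lambda}{wT}.$$
The expected squared gradient at the random index used in [1] is at most $\mathcal E/(1-\beta_1)$.

**Theorem 3.1.** *Let Assumptions 1–3 hold, with $0<\epsilon\le R$, $0<\beta_2<1$ and $0\le\beta_1\le\theta\beta_2$ for some $\theta<1$. Choose $(\epsilon_*,\chi)$ in either of the following ways.*

*(i) Take $\epsilon_*=\epsilon$ and $\chi=\min\{R\sqrt w,\ R^2w/\epsilon\}$.*

*(ii) If $\mathbb E[(\nabla_d\ell(x;\xi))^2]\ge2\sigma^2>0$ for all $x$ and all coordinates $d$, take $\epsilon_*=\sigma$ and $\chi=R^5w/\sigma^4$.*

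*Then, for every $\alpha>0$,*
$$\mathcal E\lesssim\frac{R\Delta}{\alpha T}+RD\nu(P+\chi),\qquad
P=\begin{cases}\dfrac aN+\dfrac{a^2}{p\epsilon_*},&a\le c_0p\epsilon_*,\\[2mm] \dfrac ap,&\text{otherwise.}\end{cases}\tag{1}$$
*The implied constant and $c_0\in(0,1]$ depend only on $\theta$.*

The proof is in Appendix A.2. The analysis in [1] places the stability constant under the square root and omits the first bias correction. If we write its constant as $\epsilon^2$, its bound is at least of order
$$\frac{R\Delta}{\alpha T}+RD\nu\Big(a+\frac{a^2}{p^2\epsilon}+R\sqrt w\Big).$$
In case (i), $P\lesssim a+a^2/(p^2\epsilon)$ and $\chi\le R\sqrt w$, so (1) is never worse. In addition, $P\le2a/p$ for every $\epsilon$, and small steps gain the factor $1/N$.

To state the tuned rate, let
$$\kappa=\frac{L\Delta}{DT},\qquad
\Psi(\epsilon)=\sqrt{\frac\kappa N}+\min\Big\{\sqrt{\frac\kappa p},\ \Big(\frac{\kappa^2}{p\epsilon}\Big)^{1/3}+\frac{\kappa}{p\epsilon}\Big\},\qquad
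\Gamma=\frac{pDR^2\Lambda}{L\Delta}.$$

**Corollary 3.2.** *Let Assumptions 1–3 hold and $0<\epsilon\le R$. Fix $\beta_1\in[0,1)$, suppose $T\ge2\Lambda/(1-\beta_1)$, and set $\beta_2=1-\Lambda/T$. For the step sizes in Appendix A.3, and with constants depending only on $\beta_1$,*
$$\mathcal E\lesssim RD\Big(\Psi(\epsilon)+\min\Big\{R\sqrt{\frac\Lambda T},\frac{R^2\Lambda}{\epsilon T}\Big\}\Big)\lesssim(1+\Gamma)RD\,\Psi(\epsilon).\tag{2}$$
*Under the condition in Theorem 3.1(ii),*
$$\mathcal E\lesssim RD\Big(\Psi(\sigma)+\frac{R^5\Lambda}{\sigma^4T}\Big).\tag{3}$$

Bound (2) gives the linear-speedup rate $R\sqrt{DL\Delta/(NT)}$ whenever
$$\epsilon\gtrsim(N+\Gamma)\frac{\sqrt{N\kappa}}p.\tag{4}$$
Bound (3) gives the same rate once
$$T\gtrsim\frac{N^3L\Delta}{Dp^2\sigma^2}+\frac{NDR^{10}\Lambda^2}{\sigma^8L\Delta}.$$
In this second condition, $\epsilon$ appears only inside the logarithm $\Lambda$.

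## 4 Lower bounds and design insight

Let
$$K=\frac{ND}p\Big(\frac{L\Delta}{R^2}+\frac{R^2}{L\Delta}\Big),\qquad W_p=(1-p)I+pJ.$$
The matrix $W_p$ is symmetric with spectral gap $p$, so it also satisfies the network assumption of [1].

**Theorem 4.1.** *Fix $\beta_1\in[0,1)$. There are $c,p_0>0$, depending only on $\beta_1$, such that the following holds for all $D\ge5$, $T\ge K^{25}$, $\epsilon\in(0,R]$, $\alpha>0$ and $\beta_2\in(0,1)$.*

*(a) For every network satisfying Assumption 3, some problem satisfying Assumptions 1–2 has*
$$\mathbb E\|\nabla F(\bar x^t)\|^2\ge cRD\Big(\sqrt{\frac\kappa N}+\min\Big\{\sqrt\kappa,\frac\kappa\epsilon\Big\}\Big)\qquad(1\le t\le T).$$

*(b) If $W^t=W_p$ with $p\le p_0$ and $N\ge9$, some such problem has*
$$\mathbb E\|\nabla F(\bar x^t)\|^2\ge cRD\,\Psi(\epsilon)\qquad(1\le t\le T).$$

The proof is in Appendix B. By part (a), no network gives a worst-case speedup when $\epsilon\le\sqrt\kappa$. This includes the complete graph.

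In the common setting of part (b) and Corollary 3.2, the optimally tuned worst-case error is $RD\Psi(\epsilon)$ up to a factor $O(1+\Gamma)$. This factor is a constant if $L\Delta\gtrsim pDR^2\Lambda$. It is at most logarithmic when $L,\Delta,R,D$ are fixed. The four regimes are as follows.

| Range of $\epsilon$ | Order of $\Psi(\epsilon)$ | Compared with the single-machine rate $\sqrt\kappa$ |
|---|---|---|
| $\epsilon\le\sqrt{\kappa/p}$ | $\sqrt{\kappa/p}$ | slower by a factor $1/\sqrt p$ |
| $\sqrt{\kappa/p}\le\epsilon\le\sqrt\kappa/p$ | $\kappa/(p\epsilon)$ | decreasing slowdown |
| $\sqrt\kappa/p\le\epsilon\le N^{3/2}\sqrt\kappa/p$ | $(\kappa^2/(p\epsilon))^{1/3}$ | partial speedup |
| $\epsilon\ge N^{3/2}\sqrt\kappa/p$ | $\sqrt{\kappa/N}$ | linear speedup |

Thus, when $N/p$ is large and $\Gamma\lesssim N$, condition (4) is necessary as well as sufficient, up to constants.

## 5 Conclusions

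The stability constant determines whether DAdam benefits from more workers in the worst case. If it is too small, local normalization can cancel that benefit, and slow mixing can make the method worse than a single machine. A constant of order $T^{-1/2}$, with the factors in (4), restores linear speedup. A lower bound on the gradients' second moments does the same without any tuning of $\epsilon$.

## A Convergence analysis

### A.1 Preliminaries

**Notation.** $\mathbb E_{t-1}$ conditions on all samples drawn before iteration $t$. Constants in this appendix depend only on $\theta$. Put
$$b_t=\frac{1-\beta_1}{1-\beta_1^t},\qquad a_{t,s}=b_t\beta_1^{t-s},\qquad w_t=\frac w{1-\beta_2^t}.$$
For one worker and one coordinate,
$$\hat m_t=(1-b_t)\hat m_{t-1}+b_tg_t,\qquad \hat v_t=(1-w_t)\hat v_{t-1}+w_tg_t^2.$$
We have $0\le1-b_t\le\beta_1$ and $w\le w_t\le w+1/t$. For $t\ge2$, also $w_t\le w_{t-1}\le2w_t$.

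**A momentum identity.** If $o_0=0$ and $o_t=(1-b_t)o_{t-1}+b_tz_t$, then $o_t=\sum_{s\le t}a_{t,s}z_s$. Define
$$c_t'=\sum_{j\ge1}\prod_{k=1}^j(1-b_{t+k})\le\frac{\beta_1}{1-\beta_1},\qquad \omega_t=(1+c_t')b_t\in\Big[1-\beta_1,\frac1{1-\beta_1}\Big].$$
Since $c_{t-1}'=(1-b_t)(1+c_t')$,
$$o_t+c_t'o_t-c_{t-1}'o_{t-1}=\omega_tz_t.\tag{5}$$

**A maximal inequality.** Suppose $S_0=0$ and the increments of an adapted process $S_t$ have absolute value at most $B$ and conditional mean at least $m>0$. Then, for $z>0$,
$$\mathbb P(\exists t:\ S_t\le mt/2-z)\le\exp(-mz/B^2).\tag{6}$$
Indeed, Hoeffding's lemma shows that $\exp(-(m/B^2)(S_t-mt/2))$ is a supermartingale, and Ville's inequality applies.

### A.2 Proof of Theorem 3.1

#### A.2.1 Algorithm update under analysis

In this subsection and in Lemmas 1–2, fix a worker and a coordinate. Set $u_0=0$ and
$$G_t=\mathbb E_{t-1}g_t,\qquad d_t=\sqrt{\hat v_t}+\epsilon,\qquad \tilde d_t=\sqrt{\mathbb E_{t-1}\hat v_t}+\epsilon.$$
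The Adam direction satisfies the exact recursion $u_t=(1-b_t)u_{t-1}+b_tz_t$, where
$$z_t=\frac{g_t}{d_t}+\rho_tu_{t-1},\qquad \rho_t=\frac{1-b_t}{b_t}\cdot\frac{d_{t-1}-d_t}{d_t},\qquad \rho_1=0.$$
Let $\mu_t=\mathbb E_{t-1}z_t$, $Q_t=(g_t/d_t)^2+u_{t-1}^2$ and $R_t=R\sqrt{w_t}$.

The inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ gives $|d_t-\tilde d_t|\le R_t$ and, for $t\ge2$, $|d_t-d_{t-1}|\le R_t$. For $t\ge2$, we have $1-w_t\ge\beta_2/2$, so $d_{t-1}\le\sqrt{2/\beta_2}\,d_t$. Since $(1-b_t)/b_t\le\beta_2/(1-\theta)$, it follows that
$$|\rho_t|\lesssim\min\{1,R_t/d_t\},\qquad z_t^2\lesssim Q_t.\tag{7}$$

#### A.2.2 Technical lemmas

**Lemma 1 (size of the updates).** *Almost surely, $w_tQ_t\lesssim1$, and $\sum_{t\le T}w_t^kQ_t\lesssim w^k\nu T$ for $k\in\{0,\frac12,1\}$.*

*Proof.* Put $A_t=v_t+w\epsilon^2$ and $q_t=wg_t^2/A_t\le1$. We have
$$d_t^2\ge\frac{w_t}wA_t,\qquad A_t\ge\beta_2^{t-s}A_s,\qquad \hat m_t^2\le\sum_{s\le t}\beta_1^{t-s}g_s^2,$$
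where the last bound follows from Jensen's inequality. Hence
$$w_t(g_t/d_t)^2\le q_t,\qquad w_tu_t^2\le\sum_{s\le t}\theta^{t-s}q_s.$$
Moreover,
$$q_t\le1-\beta_2A_{t-1}/A_t\le w+\beta_2\ln(A_t/A_{t-1}).$$
Since $v_T\le wTR^2$, summing gives $\sum_tq_t\le wT+\Lambda=w\nu T$. Together with $w_t\le w_{t-1}$, this proves the first claim and the case $k=1$. The other cases follow from $w_t^k\le w^{k-1}w_t$. ∎

The next lemma keeps a positive multiple of $\mu_t^2$. This term will absorb the errors that averaging over workers does not reduce.

**Lemma 2 (descent controls the mean update).** *There are numbers $r_t\ge0$ with $\sum_{t\le T}r_t\lesssim\chi\nu T$ such that*
$$\mathbb E[G_t\mu_t]\ge\frac{\mathbb EG_t^2}{4R}+\frac{\epsilon_*}2\mathbb E\mu_t^2-r_t.$$

*Proof.* We use $\tilde d_t\le2R$ and the identity
$$2G_t\mu_t=\frac{G_t^2}{\tilde d_t}+\tilde d_t\mu_t^2-\tilde d_t\Big(\mu_t-\frac{G_t}{\tilde d_t}\Big)^2.\tag{8}$$
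The bias in its last term is
$$\mu_t-\frac{G_t}{\tilde d_t}=\frac1{\tilde d_t}\mathbb E_{t-1}\Big[\frac{g_t}{d_t}(\tilde d_t-d_t)\Big]+\mathbb E_{t-1}[\rho_tu_{t-1}].$$
Let $s_t^2=\mathbb E_{t-1}g_t^2$. Since $(\tilde d_t-d_t)^2\le w_t|g_t^2-s_t^2|$ and $\tilde d_t\ge\sqrt{w_t}s_t$,
$$\frac{\mathbb E_{t-1}(\tilde d_t-d_t)^2}{\tilde d_t}\le\frac{2w_ts_t^2}{\tilde d_t}\le2\min\Big\{R_t,\frac{R_t^2}{\tilde d_t}\Big\}.$$
By (7), $\tilde d_t\rho_t^2\le(d_t+R_t)\rho_t^2\lesssim\min\{R_t,R_t^2/d_t\}$. Cauchy–Schwarz therefore gives
$$\tilde d_t\Big(\mu_t-\frac{G_t}{\tilde d_t}\Big)^2\lesssim\mathbb E_{t-1}B_t,\qquad B_t=Q_t\min\Big\{R_t,\frac{R_t^2}{\min(d_t,\tilde d_t)}\Big\}.\tag{9}$$

*Case (i).* Both denominators are at least $\epsilon$. Lemma 1 gives $\sum_tB_t\lesssim\chi\nu T$, and (8) proves the claim.

*Case (ii).* For fixed $t$, the variables $X_s=\beta_2^{t-s}g_s^2/R^2\in[0,1]$, $s\le t$, sum to $\hat v_t/(w_tR^2)$. Their conditional means sum to at least $2y$, where $y=\sigma^2/(w_tR^2)$.

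We have $\mathbb E_{s-1}e^{-X_s}\le\exp(-(1-e^{-1})\mathbb E_{s-1}X_s)$. Iterating this bound and applying Markov's inequality gives
$$\mathbb P(\hat v_t<\sigma^2)\le e^{-y/4}\lesssim(R/\sigma)^4w_t^2.$$
Also, $\tilde d_t\ge\sigma$ if $t=1$ or $\hat v_{t-1}\ge\sigma^2$. Thus $\mathcal B_t=\{\min(d_t,\tilde d_t)<\sigma\}$ has probability $O((R/\sigma)^4w_t^2)$.

By Lemma 1 and (7), $Q_t$ and $\mu_t^2$ are $O(1/w_t)$. Consequently,
$$B_t\le\frac{R^2w_t}{\sigma}Q_t+\frac{CR}{w_t}\mathbf 1_{\mathcal B_t},\qquad
\tilde d_t\mu_t^2\ge\sigma\mu_t^2-\frac{CR}{w_t}\mathbf 1_{\mathcal B_t}.$$
The total expected error in (8) is therefore at most a constant times
$$\frac{R^2w\nu T}\sigma+\frac{R^5}{\sigma^4}\sum_tw_t.$$
This is $O(\chi\nu T)$, because $\sigma\le R$ and $\sum_tw_t\le wT+1+\ln T\lesssim w\nu T$. ∎

We now restore the worker indices and collect the coordinates into vectors. Let $\operatorname{Av}$ denote expectation followed by averaging over $i\le N$ and $1\le t\le T$. Define
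$$M=\operatorname{Av}\|\mu_i^t\|^2,\qquad Z=\operatorname{Av}\|z_i^t\|^2,\qquad y^t=\bar x^t-\alpha c_t'\bar u^t.$$
Lemma 1 and (7) give $M\le Z\lesssim D\nu$.

**Lemma 3 (averaging and consensus).** *We have $\operatorname{Av}\|\bar z^t\|^2\le M+Z/N$ and*
$$\operatorname{Av}\|x_i^{t-1}-\bar x^{t-1}\|^2+\operatorname{Av}\|x_i^{t-1}-y^{t-1}\|^2\lesssim\alpha^2\Big(\frac M{p^2}+\frac Zp\Big).$$

*Proof.* The vectors $z_i^t-\mu_i^t$ are conditionally centered and independent across workers. This gives the first claim.

Stack the workers as rows. Unrolling Algorithm 1 gives
$$(I-J)\mathbf x^t=-\alpha\sum_{s\le t}H_{t,s}\mathbf z^s,\qquad H_{t,s}=\sum_{r=s}^ta_{r,s}(W^t\cdots W^{r+1}-J),$$
where an empty product is $I$. These matrices are deterministic, and $\|H_{t,s}\|_2\le k_{t-s}$ with $k_n=2\sum_{j=0}^n\beta_1^j\lambda^{n-j}$. We have $\max_nk_n\lesssim1$ and $\sum_nk_n\lesssim1/p$, so $\sum_nk_n^2\lesssim1/p$.

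Split $\mathbf z^s$ into its conditional mean and a martingale difference. By Young's convolution inequality, the means contribute $O(\alpha^2M/p^2)$. By orthogonality, the martingale differences contribute $O(\alpha^2Z/p)$.

The convolution inequality also gives $\operatorname{Av}\|\bar u^{t-1}\|^2\lesssim Z$, which lets us replace $\bar x^{t-1}$ by $y^{t-1}$. ∎

#### A.2.3 Main proof of Theorem 3.1

By (5), $y^t-y^{t-1}=-\alpha\omega_t\bar z^t$, with $y^0=x^0$. Smoothness gives
$$\mathbb EF(y^t)\le\mathbb EF(y^{t-1})-\frac{\alpha\omega_t}N\sum_i\mathbb E\langle\nabla F(y^{t-1}),\mu_i^t\rangle+\frac{L\alpha^2\omega_t^2}2\mathbb E\|\bar z^t\|^2.$$
Replacing $\nabla F(y^{t-1})$ by $G_i^t=\nabla F(x_i^{t-1})$ changes the inner product by at most $L\|y^{t-1}-x_i^{t-1}\|\|\mu_i^t\|$.

Sum over $t$, apply Lemma 2 in each coordinate, and use Cauchy–Schwarz with Lemma 3. With $\mathcal G=\operatorname{Av}\|G_i^t\|^2$, we obtain
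$$\frac{\mathcal G}R+\epsilon_*M\le C\Big[\frac\Delta{\alpha T}+D\nu\chi+a\Big(\frac ZN+\frac Mp+\sqrt{\frac{MZ}p}\Big)\Big].\tag{10}$$
Also, $\mathcal E\le2\mathcal G+2X$, where $X=\operatorname{Av}\|\nabla F(\bar x^{t-1})-G_i^t\|^2$.

*Arbitrary step size.* Since $M\le Z\lesssim D\nu$, the last term of (10) is $O(D\nu a/p)$. Gradients have norm at most $R\sqrt D$, so Lemma 3 gives
$$X\le2R\sqrt D\,L\operatorname{Av}\|x_i^{t-1}-\bar x^{t-1}\|\lesssim RD\nu a/p.$$
This proves (1) with $P=a/p$.

*Step size $a\le c_0p\epsilon_*$.* Take $c_0=\min\{1,1/(4C)\}$. Then
$$\frac{CaM}p\le\frac{\epsilon_*M}4,\qquad Ca\sqrt{\frac{MZ}p}\le\frac{\epsilon_*M}4+\frac{C^2a^2Z}{p\epsilon_*}.$$
Absorbing the two multiples of $M$ in (10) yields
$$\frac{\mathcal G}R+\epsilon_*M\lesssim\frac\Delta{\alpha T}+D\nu\Big(\chi+\frac aN+\frac{a^2}{p\epsilon_*}\Big).$$
Finally, Lemma 3 and $\epsilon_*\le R$ give $X/R\lesssim\epsilon_*M+a^2Z/(p\epsilon_*)$. This satisfies the same bound. ∎

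### A.3 Proof of Corollary 3.2

Here $\nu=2$ and $\beta_2\ge(1+\beta_1)/2$, so we may take $\theta=2\beta_1/(1+\beta_1)$. Bound (1) becomes $\mathcal E\lesssim RD(\kappa/a+P+\chi)$.

The choice $a=\sqrt{p\kappa}$ gives $\kappa/a+P\lesssim\sqrt{\kappa/p}$. The choice
$$a=\min\{\sqrt{N\kappa},\ (p\epsilon_*\kappa)^{1/3},\ c_0p\epsilon_*\}$$
gives
$$\frac\kappa a+P\lesssim\sqrt{\frac\kappa N}+\Big(\frac{\kappa^2}{p\epsilon_*}\Big)^{1/3}+\frac\kappa{p\epsilon_*}.$$
Use whichever choice has the smaller bound. The last inequality in (2) follows from $R^2\Lambda/T=\Gamma\kappa/p$. ∎

## B Proof of Theorem 4.1

### B.1 Preliminaries

Constants now depend only on $\beta_1$. Rescale $x$ and $\alpha$ by $L/R$, the loss by $L/R^2$, and $\epsilon$ by $1/R$. We may then assume $L=R=1$ and $x^0=0$.

**Oracles.** We construct functions $F$ with $\|\nabla F\|_\infty\le1/8$. Each has an unbiased oracle $g(x;\xi)$, shared by all workers, that takes finitely many values at each point and satisfies $\|g\|_\infty\le1/2$.

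Such an oracle can be realized by a loss. Only finitely many query points $z$ are reachable in $T$ iterations. Summing over these points, set
$$\ell(x;\xi)=F(x)+\sum_z\langle g(z;\xi)-\nabla F(z),x-z\rangle\,\varpi(\|x-z\|).$$
Here $\varpi$ is a smooth $[0,1]$-valued cutoff, equal to $1$ near $0$, with support small enough that the summands have disjoint supports. Letting it vary slowly in $\ln r$ ensures $|r\varpi'(r)|\le1/(4\sqrt D)$. Then $\mathbb E\ell=F$, $\nabla\ell(z;\xi)=g(z;\xi)$, and $\|\nabla\ell\|_\infty\le\frac18+\frac58+\frac5{32}<1$.

**Outputs of constant magnitude.** Suppose an oracle coordinate always equals $s\zeta$, with $\zeta=\pm1$ and $s\ge\epsilon/2$. Then $\hat v=s^2$, and that coordinate of the model follows
$$y_i^t=\sum_jW_{ij}^ty_j^{t-1}-\eta o_i^t,\qquad o_i^t=\sum_{r\le t}a_{t,r}\zeta_i^r,\qquad \eta=\frac{\alpha s}{s+\epsilon}\in[\alpha/3,\alpha].$$
The average of two such coordinates follows the same recursion, with $\zeta\in\{-1,0,1\}$.

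Put $\tilde y_i^t=y_i^t-\eta c_t'o_i^t$ and $Y_t=N^{-1}\sum_i\tilde y_i^t$. By (5), $|o_i^t|\le1$ and Assumption 3,
$$Y_t-Y_{t-1}=-\eta\omega_t\bar\zeta^t,\qquad |\tilde y_i^t-y_i^t|\lesssim\alpha,\qquad |y_i^t-Y_t|\lesssim\sqrt N\alpha/p.\tag{11}$$

**Climbers.** A *climber of rate $q$* consists of a function $h$ of at most four variables and an oracle for it as above, with these properties:

- $h(0)=0$, $\nabla h$ is $\frac12$-Lipschitz, and $\|\nabla h\|^2\le\alpha$.
- With probability at least $1-1/(4D)$, Algorithm 1 satisfies
$$h(x)\ge q\alpha t-\frac\Delta{4D}\quad\text{for all }t\le T\text{ and }x\in\{x_1^t,\dots,x_N^t,\bar x^t\}.\tag{12}$$

The function $h$ need not be bounded below.

**A sawtooth.** For $0<\delta\le l/32$, define $f$ by $f(0)=0$ and
$$f'(y)=\delta\big[-1+16\,(1-\operatorname{dist}(y/l,8\mathbb Z))_+\big].$$
The derivative is $8l$-periodic and $\frac12$-Lipschitz. It lies in $[-\delta,15\delta]$ and has mean $\delta$. Hence $|f(y)-\delta y|\lesssim\delta l$.

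### B.2 Technical lemmas

Throughout this subsection, assume
$$\alpha\le c_*K^{-5}.\tag{13}$$
We choose three small constants in order: $\vartheta$ in Lemma 5, then $p_0$, then $c_*$.

**Lemma 4 (overshooting).** *If $\epsilon\le\alpha/512$, every network has a climber of rate $q\gtrsim\alpha$.*

*Proof.* Take $\delta=\alpha/512$, $\eta=\alpha\delta/(\delta+\epsilon)\ge\alpha/2$ and $l=\eta/8$. Use exact gradients of $h(y)=f(y+4l)-f(4l)$. Since $h'(t\eta)=-\delta$ for every integer $t$, all workers are at $t\eta$ after $t$ iterations. There, $h(t\eta)=\delta\eta t$. ∎

**Lemma 5 (state-dependent noise).**

*(a) Every network has a climber of rate $q\gtrsim\alpha/N$.*

*(b) For $p\le p_0$, the network $W_p$ has a climber of rate $q\gtrsim\min\{\alpha,\alpha^2/(p\epsilon)\}$.*

*Proof.* Take $\delta=l/32$, where
$$\text{(a) } s=\tfrac12,\quad l=\vartheta\sqrt{\alpha/N};\qquad\qquad
\text{(b) } s=\max\{\epsilon/2,\alpha/p\},\quad l=\vartheta\alpha/\sqrt p.$$
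In both cases, it suffices to obtain $q\gtrsim\delta^2/s$. Until $\vartheta$ is fixed, implied constants do not depend on it.

Let $y=(x_1+x_2)/2$ and $h(x_1,x_2)=2f(y)$. Call $y$ *hot* if $\operatorname{dist}(y,8l\mathbb Z)\le l$, and *cold* otherwise. Draw $\zeta$ with mean $f'(y)/s$, supported on $\{-1,1\}$ at hot points and on $\{-1,0\}$ at cold points. This is possible because $\delta/s\le\vartheta$. At hot points, $\zeta$ has variance at least $3/4$ for small $\vartheta$.

The oracle returns $s\zeta(1,1)$ if $\zeta\ne0$. Otherwise it returns $\pm s(1,-1)$ with equal probabilities. It is unbiased, and (11) applies.

Let $\pi_t$ be the fraction of workers whose query $y_i^{t-1}$ is hot. We construct an adapted process with $V_0=0$ and
$$\mathbb E_{t-1}(V_t-V_{t-1})\ge\pi_t-C\vartheta,\qquad
\frac\delta s|V_t-V_{t-1}|+\frac{\delta^2}s|V_t|\lesssim p^{-2}.\tag{14}$$

Let $\phi$ be the $8l$-periodic $C^1$ function with $\phi(0)=\phi'(0)=0$, $\phi''=1$ within distance $2l$ of $8l\mathbb Z$, and $\phi''=-1$ elsewhere. Then $0\le\phi\le4l^2$ and $|\phi'|\le2l$. Moreover,
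$$\phi(y+j)-\phi(y)-\phi'(y)j\ge-j^2/2.$$
The left side equals $+j^2/2$ when the segment lies in a region where $\phi''=1$.

*Construction in case (a).* Put $j=Y_t-Y_{t-1}$. By (11) and (13), both $Y_{t-1}$ and $Y_t$ lie within distance $l$ of every query $y_i^{t-1}$.

If $\pi_t>0$, the segment between them lies where $\phi''=1$. Conditional independence then gives $\mathbb E_{t-1}j^2\gtrsim\alpha^2\pi_t/N$. If $\pi_t=0$, then
$$\mathbb E_{t-1}j^2\lesssim\alpha^2(\delta/N+\delta^2)\lesssim\vartheta\alpha^2/N.$$
In either case, $|\phi'(Y_{t-1})\mathbb E_{t-1}j|\lesssim l\alpha\delta\lesssim\vartheta\alpha^2/N$.

Thus $V_t=C_1N\phi(Y_t)/\alpha^2$ has the required drift for a suitable $C_1$. The other bounds in (14) follow from $|V_t|\lesssim1/\alpha$ and $|V_t-V_{t-1}|\lesssim Nl/\alpha$.

*Construction in case (b).* On $W_p$, we have $|y_i^t-\bar y^t|\le2\alpha/p$. Therefore
$$j_i:=\tilde y_i^t-\tilde y_i^{t-1}=p(\bar y^{t-1}-y_i^{t-1})-\eta\omega_t\zeta_i^t=O(\alpha).$$
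Put $e_i^t=\tilde y_i^t-Y_t=y_i^t-\bar y^t+O(\alpha)$ and $A_t=N^{-1}\sum_i(e_i^t)^2$.

Since $\delta/s\le\vartheta\sqrt p$, the conditional mean of $e_i^t$ is $\lambda e_i^{t-1}+O(\alpha\sqrt p)$. Its conditional variance is $O(\alpha^2)$. The inequality $(\lambda e+r)^2\le\lambda e^2+r^2/p$ gives
$$\mathbb E_{t-1}(A_t-A_{t-1})\le-pA_{t-1}+C\alpha^2.\tag{15}$$

Choose $p_0\le\vartheta$ small enough that $l=\vartheta\alpha/\sqrt p$ exceeds $|\tilde y_i^{t-1}-y_i^{t-1}|+|j_i|$. For a hot worker, the segment from $\tilde y_i^{t-1}$ to $\tilde y_i^t$ then lies where $\phi''=1$, and $\mathbb E_{t-1}j_i^2\gtrsim\alpha^2$. For a cold worker, writing $e=e_i^{t-1}$,
$$\mathbb E_{t-1}j_i^2\lesssim p^2(e^2+\alpha^2)+\alpha^2\delta/s\lesssim\vartheta(pe^2+\alpha^2).$$
For every worker,
$$|\phi'(\tilde y_i^{t-1})\mathbb E_{t-1}j_i|\lesssim l(p|e|+\alpha\sqrt p)\lesssim\vartheta(pe^2+\alpha^2).$$
So $N^{-1}\sum_i\phi(\tilde y_i^t)$ has conditional drift at least $c_2\alpha^2\pi_t-C_2\vartheta(pA_{t-1}+\alpha^2)$. By (15),
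$$V_t=\frac{N^{-1}\sum_i\phi(\tilde y_i^t)-C_2\vartheta A_t}{c_2\alpha^2}$$
has the required drift. It also satisfies $|V_t|\lesssim p^{-2}$, which completes (14).

*Conclusion in both cases.* The average of $f'$ over the queries is at most $\delta(-1+16\pi_t)$. By (11),
$$\delta\,\mathbb E_{t-1}(Y_t-Y_{t-1})\ge\frac{\alpha\delta^2}s(c_3-C_3\pi_t).$$
Set $S_t=\delta Y_t+C_3(\alpha\delta^2/s)V_t$. For a sufficiently small fixed $\vartheta$, its conditional drift is at least $m=c_3\alpha\delta^2/(2s)$. Its increments are $O(\alpha\delta/p^2)$.

By (6) and (13), $S_t\ge mt/2-\Delta/(16D)$ for all $t$, except with probability
$$\exp\big(-cp^4\Delta/(D\alpha)\big)\le\exp(-cK/c_*)\le1/(4D).$$
At every local model and at their average, $|y-Y_t|\lesssim l$ in case (a) and $|y-Y_t|\lesssim\alpha/p$ in case (b). Also $\delta l\lesssim\alpha$. Hence (14) gives $h\ge2S_t-C\alpha/p^2$. By (13), this proves (12) with $q=m/\alpha$. ∎

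**Lemma 6 (coordinatewise voting).** *If $N\ge9$, $p<1$ and $\epsilon\le\alpha/(720p)$, the network $W_p$ has a climber of rate $q\gtrsim\alpha/p$.*

*Proof.* Let $\delta=\alpha/(36p)$, so $\epsilon\le\delta/20$. For $x\in\mathbb R^3$, define
$$\mathsf S(x)=\min_{\pi\ge0,\ \mathbf 1^\top\pi=1}\{\langle\pi,x\rangle+6\delta\|\pi\|^2\},\qquad
h(x,\tau)=6\delta(\mathsf S(x)-\mathsf S(0))-\delta\mathbf 1^\top x.$$
The function does not depend on the fourth coordinate $\tau$, which will assign the workers to groups.

The gradient of $\mathsf S$ is the minimizing $\pi$ and is $1/(12\delta)$-Lipschitz. So $\nabla h$ is $\frac12$-Lipschitz, $\|\nabla h\|_\infty\le5\delta$, and $\|\nabla h\|^2\le27\delta^2\le\alpha$. We use two further facts:

- If $x_j-x_k\ge12\delta$ for both $j\ne k$, then $\nabla_xh=g^{[k]}:=6\delta\mathbf e_k-\delta\mathbf 1$.
- If $x=z\mathbf 1$, then $\nabla_xh=g^{[0]}:=\delta\mathbf 1$ and $h=3\delta z$.

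*Scripted runs.* Write $N=3n+r$ with $n\ge3$ and $0\le r\le2$. Choose $8DN^2$ labels in $(0,\delta)$ that are algebraically independent over the countable field generated by $\alpha,\epsilon,p,\beta_1$ and the numbers $\sqrt{w_t\beta_2^{t-1}}$.

In a *scripted run*, the workers hold distinct labels $\gamma_i$. The ranks of these labels divide them into groups $1,2,3$ of size $n$ and a group $0$ of size $r$. A worker in group $k$ receives $(0,0,0,\gamma_i)$ at iteration 1, zero at iteration 2, and $(g^{[k]},0)$ from then on.

We check that the query point determines the scripted output after iteration 1. The fourth coordinate is
$$\tau_i^t=-\alpha\sum_{j=1}^t\Big[\lambda^{t-j}U_j(\gamma_i)+\frac{1-\lambda^{t-j}}N\sum_{i'}U_j(\gamma_{i'})\Big],\qquad
U_j(\gamma)=\frac{a_{j,1}\gamma}{\sqrt{w_j\beta_2^{j-1}}\,\gamma+\epsilon}.$$
This is a rational function of the labels. By algebraic independence, two such values agree only if the rational functions agree. Their linear parts at zero must then agree too.

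The linear part is zero for $t=0$ and involves one label for $t=1$. For $t\ge2$, it involves exactly the $N$ labels in use, and $\gamma_i$ has the unique largest coefficient in absolute value. So the query determines whether $t=0$, $t=1$ or $t\ge2$. In the last case, it also determines the worker's group.

*The oracle.* At the origin, draw a uniform label $\gamma$ and put $g^*=(0,0,0,\gamma)$. At any other query point of a scripted run, let $g^*$ be the scripted output. Return
$$g^*\ \text{ with probability }1-40\delta,\qquad g^*+\frac{\nabla h-g^*}{40\delta}\ \text{ otherwise.}$$
At all remaining points, return $\nabla h$. This oracle is unbiased and bounded by $5\delta+1/4\le1/2$. It returns $g^*$ surely whenever $g^*=\nabla h$.

*The trajectory.* Consider one of the first three coordinates in a scripted run. For $t\ge3$, a repeated output $g\in\{\pm\delta,5\delta\}$ gives
$$u_t=\frac{A_tg}{B_t|g|+\epsilon},\qquad A_t=\frac{1-\beta_1^{t-2}}{1-\beta_1^t},\qquad B_t^2=\frac{1-\beta_2^{t-2}}{1-\beta_2^t}.$$
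Both $A_t$ and $B_t^2$ lie in $[1/3,1]$. Hence $|u_t|\in[0.9\varrho_t,\varrho_t]$, where $\varrho_t=A_t/B_t\in[1/3,\sqrt3]$.

By symmetry, the average model and the workers of group 0 stay on the diagonal of $\mathbb R^3$. At iteration $t\ge3$, each of these three coordinates of the average increases by at least
$$\alpha\varrho_t\,\frac{0.9(2n-r)-n}{3n+r}\ge\frac\alpha{55}.$$

For a worker in group $k\ge1$, each margin $M_t=x_j-x_k$, $j\ne k$, satisfies $M_2=0$ and $M_t\ge\lambda M_{t-1}+0.6\alpha$. Thus $M_t\ge\alpha/(3p)=12\delta$ for $t\ge t_0:=2+\lceil1/p\rceil$. After iteration $t_0$, every scripted output is therefore the exact gradient.

The actual run fails to be scripted only if two labels collide or a correction occurs by iteration $t_0$. By (13), this has probability at most $1/(16D)+40\delta Nt_0\le1/(4D)$.

In a scripted run, $h(\bar x^t)\ge3\delta\alpha(t-2)/55$. The local values of $h$ differ from this value by $O(\delta\alpha/p)$. By (13), this proves (12) with $q=3\delta/55$. ∎

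### B.3 Main proof of Theorem 4.1

Let $\Psi_*$ be the expression multiplying $cRD$ in the part being proved. Since $T\ge K^{25}$,
$$D\Psi_*\le2D\sqrt{\kappa/p}\le2\sqrt{K/T}\le2K^{-12}.\tag{16}$$

**Large step sizes.** Suppose (13) fails. Let $F$ depend on a single coordinate $y$, with $F(0)=0$ and $F'(y)$ equal to $y$ clipped to $[-1/8,1/8]$. Use outputs $\pm1/2$ with mean $F'(y)$.

Condition on the past and on all samples at iteration $t$ except that of worker 1. Then $\bar y^t$ takes two values at distance $2\eta b_t/N\gtrsim\alpha/N$, each with probability at least $3/8$. By (16),
$$\mathbb E\|\nabla F(\bar x^t)\|^2\gtrsim\min\{\alpha/N,1\}^2\gtrsim K^{-12}\gtrsim D\Psi_*.$$

**Small step sizes.** Suppose (13) holds, and let $q$ be the largest rate supplied by Lemmas 4–6. We claim that
$$q+\kappa/\alpha\gtrsim\Psi_*.\tag{17}$$
Lemma 5(a) gives $q+\kappa/\alpha\gtrsim\sqrt{\kappa/N}$. The remaining term is handled as follows.

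- *Part (a).* If $\alpha\ge512\epsilon$, Lemma 4 gives $q+\kappa/\alpha\gtrsim\sqrt\kappa$. Otherwise, $\kappa/\alpha\gtrsim\kappa/\epsilon$.
- *Part (b), $\alpha\ge720p\epsilon$.* Lemma 6 gives $q+\kappa/\alpha\gtrsim\sqrt{\kappa/p}$.
- *Part (b), $\alpha<720p\epsilon$.* Here $\kappa/\alpha\gtrsim\kappa/(p\epsilon)$. Lemma 5(b) gives $q\gtrsim\alpha^2/(p\epsilon)$, so the AM–GM inequality also gives $q+\kappa/\alpha\gtrsim(\kappa^2/(p\epsilon))^{1/3}$.

This proves (17).

Take $n=\lfloor(D-1)/4\rfloor\ge D/8$ copies of the climber on disjoint coordinate blocks $x_{[j]}$, and one further coordinate $y$. For a small constant $c'>0$, define
$$H(x)=\sum_{j=1}^nh(x_{[j]})-Gy,\qquad G^2=c'D\Psi_*.$$
Use the climber oracles on the blocks, outputs $\pm1/2$ with mean $-G$ on $y$, and zero on unused coordinates.

We first run Algorithm 1 on $H$. In the coordinate $y$, the process $Y_t$ of (11) has conditional drift at most $C_4\alpha G$, where $C_4=2/(1-\beta_1)$. Apply (6) to $2C_4\alpha G^2t-GY_t$ with $z=\Delta/16$. The failure probability is at most $\exp(-c\Delta/\alpha)\le1/4$. Outside that event, (11) and (13) give
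$$Gy_i^t\le2C_4\alpha G^2t+\Delta/8\qquad\text{for all }i,t.$$

By (17), we can choose $c'$ so that $2C_4G^2\le nq+\Delta/(8\alpha T)$. Combine this with (12) for the $n$ blocks. With probability at least $1/2$, all local and average models up to time $T$ satisfy
$$H\ge nq\alpha t-\frac\Delta4-\Big(nq\alpha t+\frac\Delta8+\frac\Delta8\Big)=-\frac\Delta2.\tag{18}$$

It remains to make the objective bounded below. Let $\Phi(0)=0$, and let $\Phi'(z)$ equal $2+2z/\Delta$ clipped to $[0,1]$. Set $F=\Phi\circ H$. Then $F=H$ on $\{H\ge-\Delta/2\}$, and $F(0)-\inf F\le\Delta$.

For small $c_*$ and $c'$, (13) and (16) give
$$\|\nabla H\|^2\le D\alpha+G^2\le\min\{\Delta/4,1/64\}.$$
Hence $\|\nabla F\|_\infty\le1/8$, and the Lipschitz constant of $\nabla F$ is at most $\frac12+\frac2\Delta\sup\|\nabla H\|^2\le1$.

Give $F$ the oracle of $H$ on $\{H\ge-\Delta/2\}$ and its exact gradient elsewhere. On the event (18), the runs on $F$ and $H$ coincide, by induction on $t$. On that event, $\|\nabla F(\bar x^t)\|\ge G$ for every $t\le T$. Thus $\mathbb E\|\nabla F(\bar x^t)\|^2\ge G^2/2=c'D\Psi_*/2$. ∎

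## C Discussion and limitations

The lower bounds concern Algorithm 1 with a constant step size and fixed $\beta_1$. The hard problem may depend on the hyperparameters, and its noise is adversarial. The full four-regime lower bound is proved for $W_p$ with $p\le p_0$ and $N\ge9$; other networks with the same gap may do better. We have not optimized the exponent in $T\ge K^{25}$.

We do not show that the second term of (2) is necessary. It accounts for the factor $1+\Gamma$ between the upper and lower bounds. Like [1], we assume bounded stochastic gradients and a shared data distribution. The accumulated variant of Adam proposed in [1] is not covered.
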